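\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{\bf A Sharp Penalty Threshold and Minority Collapse for the Deep Dimension Reduction Objective in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep dimension reduction learns a $d$-dimensional representation by maximizing its squared distance covariance with the response minus $\lambda$ times its Kullback--Leibler divergence from the standard Gaussian. Existing theory bounds the excess risk. We show what even zero excess risk cannot deliver, by studying the population objective over all measurable maps as $d\to\infty$. For any atomless predictor and any bounded response that depends on it, there is a sharp threshold $\lambda=\tau_c/\sqrt d$ with an explicit $\tau_c$. Near-optimal representations have bounded divergence for larger $\lambda$, and divergence at least of order $d$ for smaller $\lambda$. For larger $\lambda$, the $k$-nearest neighbor prediction from an optimal representation is asymptotically independent of the response. Here $k$ is fixed and the sample size satisfies $n\to\infty$ and $\log n=o(\sqrt d)$. For noiseless class labels we describe the minimizers, all of which are sufficient. In the same regime, with $K$ equally likely classes, the nearest neighbor accuracy drops from $1$ to $1/K$ at $\lambda=2/(K\sqrt d)$. With class probabilities $(a,a,1-2a)$ and $a<(3-\sqrt3)/6$, no choice of $\lambda$ lets nearest neighbors tell the two rare classes apart. This bound on $a$ is sharp.
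\end{abstract}

\section{Introduction}

A learned representation is usually judged by how well a simple predictor performs on it. \citet{huang} proposed deep dimension reduction (DDR), a nonlinear form of sufficient dimension reduction \citep{li}, to learn representations that are both sufficient and Gaussian. The DDR objective rewards distance covariance with the response and penalizes divergence from the standard Gaussian, with a weight $\lambda$ meant to balance the two aims. Their consistency theorem states that the excess risk tends to zero when $\lambda=O(1)$. Their classification benchmarks apply a $5$-nearest neighbor rule to the learned features. It is natural to ask whether the theory can be strengthened to cover this use. Does a representation with no excess risk stay close to Gaussian, and do nearest neighbors predict well from it? In this paper we prove lower bounds that limit any such strengthening.

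Later work has developed DDR in several directions. These include other dependence measures \citep{zheng,chen}, fairness constraints \citep{zhou}, and further error analysis, which is reviewed by \citet{jiao}. These analyses bound estimation errors or excess risks. We know of no published description of the minimizers of the penalized DDR objective as a function of $\lambda$ and $d$. Gaussian penalties are also used in self-supervised learning. \citet{lejepa} motivate them by a small-radius expansion of the nearest neighbor bias, and \citet{xu} gives examples in which they lose information. In our classification examples no information is lost.

The closest results concern neural collapse \citep{papyan}. For the cross-entropy loss with norm constraints, \citet{fang} showed that rare classes can merge, and called this minority collapse. \citet{hong} located its threshold. For that loss the classes separate again under weak enough regularization \citep{thrampoulidis}. Each class is also a single point at the optimum, whereas the DDR penalty forces each class to have a density. We will see that DDR can merge rare classes for every strength of regularization.

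Three other lines of work supply ideas that we use. Nearest neighbors are known to be unstable in high dimension for given data distributions \citep{beyer,hall}. High-dimensional distance covariance is known to behave like a sum of squared covariances under weak dependence conditions \citep{zhu}. Here the distribution is chosen by the optimizer, so conditions of either kind have to be derived from optimality. Finally, the competition between an interaction energy and an entropy is familiar from mean-field phase transitions \citep{chayes}.

The paper makes four contributions. All concern the population objective with the Kullback--Leibler (KL) penalty and an atomless predictor. Statements about $k$-nearest neighbors assume fixed $k$, $d\to\infty$, $n\to\infty$ and $\log n=o(\sqrt d)$.
\begin{itemize}
\item For any bounded response that depends on the predictor, we find the exact critical value $\tau_c$ of $\lambda\sqrt d$. Below it, near-optimal representations have divergence at least of order $d$. Above it, their divergence is bounded, but nearest neighbors applied to a minimizer are asymptotically uninformative.
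\item For noiseless labels, and for every $d$ and $\lambda$, we show that each class of a minimizer is within bounded divergence of a spherical Gaussian. The parameters of these Gaussians nearly solve a finite-dimensional problem.
\item For $K$ equally likely noiseless classes we solve that problem. The nearest neighbor accuracy jumps from $1$ to $1/K$ at $\lambda\sqrt d=2/K$.
\item We show that two noiseless classes with $\pi_1=\pi_2$ and $\pi_1+\pi_2<\sum_j\pi_j^2$ merge for every $\lambda$, where the $\pi_j$ are the class probabilities. For probabilities $(0.2,0.2,0.6)$, the $1$-nearest neighbor error of a minimizer is at least $0.2-o(1)$ however $\lambda$ is tuned, although its Bayes error is zero.
\end{itemize}

Section~\ref{setup} describes the objective and the prediction rules. Section~\ref{critical} treats general responses and Section~\ref{class} treats classification. Section~\ref{conclusion} discusses the scope of the results. All proofs are in the appendix.

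\section{The DDR objective and nearest neighbor rules}
\label{setup}

\subsection{Population objective function}

Let $(X,Y)\in\real^p\times\real^q$, and let primes denote independent copies. A representation is a measurable map $R:\real^p\to\real^d$. Write $Z=R(X)$, let $\mu$ be its law, and put $\gamma_d=N(0,I_d)$ and $\KL(R)=\KL(\mu\Vert\gamma_d)$. The squared distance covariance \citep{szekely} is
\begin{equation}\label{dcov}
\cV[Z,Y]=-\E\big[b(Y,Y')\,\|Z-Z'\|\big],
\end{equation}
where $b(y,y')=\E\|y-Y\|+\E\|y'-Y\|-\|y-y'\|-\E\|Y-Y'\|$. Note that $\E\, b(y,Y')=0$. The DDR objective, with the divergence adopted by \citet{huang}, is
\[
\cL(R)=-\cV[R(X),Y]+\lambda\,\KL(R),\qquad \lambda>0 .
\]
We set $\cL(R)=\infty$ if $\KL(R)=\infty$. Infima are taken over all representations, so a minimizer has neither approximation error nor statistical error. Throughout,
\[
\tau=\lambda\sqrt d .
\]
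We call $R$ \emph{stationary} if $\KL(R)<\infty$ and $t\mapsto\cL(R+t\,v\circ R)$ has derivative zero at $t=0$ for every smooth compactly supported $v:\real^d\to\real^d$. Every minimizer is stationary.

\subsection{Energy distance}

Let $D(\mu,\nu)=\iint\|z-w\|\,\mu(dz)\nu(dw)$. The energy distance is $\cE(\mu,\nu)=2D(\mu,\nu)-D(\mu,\mu)-D(\nu,\nu)$. There is a map $\varphi$ from $\real^d$ to a separable Hilbert space with $\|\varphi(z)-\varphi(w)\|^2=2\|z-w\|$. For signed measures $\omega,\omega'$ with total mass zero and finite first moments, it satisfies
\begin{equation}\label{hilbert}
\Big\langle\int\varphi\,d\omega,\int\varphi\,d\omega'\Big\rangle=-D(\omega,\omega'),
\end{equation}
and $\int\varphi\,d\omega\neq0$ unless $\omega=0$ \citep{lyons}. In particular $\cE(\mu,\nu)=\|\int\varphi\,d(\mu-\nu)\|^2$. The following inequality determines the location of the threshold.

\begin{lemma}\label{energy}
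There are constants $c_d$, $d\ge2$, with $\sqrt d\,c_d\to\sqrt2$, such that every probability measure $\nu$ on $\real^d$ with $\KL(\nu\Vert\gamma_d)<\infty$ satisfies
\[
\cE(\nu,\gamma_d)\le c_d\{\KL(\nu\Vert\gamma_d)+1\}.
\]
\end{lemma}

\subsection{Nearest neighbor rules}

Fix $R$. Let the reference sample $(X_i,Y_i)$, $i\le n$, and the test pair $(X,Y)$ be i.i.d., and put $Z_i=R(X_i)$. The \emph{neighbor list} of $z$ consists of the indices of the $k$ points $Z_i$ closest to $z$, in order of distance. A \emph{$k$-neighbor rule} is a prediction $\widehat Y$ computed from the reference sample, the neighbor list of $Z$ and independent randomness. The main example is the \emph{$k$-nearest neighbor vote}, which returns a most frequent label in the list.

\section{The critical penalty}
\label{critical}

We use the following assumptions.
\begin{enumerate}
\item[(A1)] The law of $X$ has no atoms, $Y$ is bounded, and $X$ and $Y$ are not independent.
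\item[(A2)] The number $k$ is fixed, $d\to\infty$, $n\to\infty$ and $\log n=o(\sqrt d)$.
\end{enumerate}
Condition (A2) allows $n$ to grow like any power of $d$. The penalty $\lambda$ and the representation may depend on $d$, while the law of $(X,Y)$ is fixed. To keep $d\le p$, one may append independent noise coordinates to $X$. This changes none of the constants below.

Under (A1) some $R$ has $R(X)\sim\gamma_d$, so $\inf\cL\le0$. Define
\begin{equation}\label{kappa}
\kappa=\sup\big\{-\E[g(X)g(X')\|Y-Y'\|]:\ \E g(X)=0,\ \E g(X)^2=1\big\},\qquad \tau_c=\sqrt2\,\kappa .
\end{equation}
Thus $\kappa$ is the largest squared martingale difference divergence \citep{shao} of a standardized feature given $Y$. Under (A1) it is positive and finite.

\begin{theorem}\label{threshold}
Suppose (A1) holds and let $0<\varepsilon<\tau_c$. There are positive constants $c,C,d_0$, depending only on $\varepsilon$ and the law of $(X,Y)$, such that the following hold for $d\ge d_0$.
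\begin{enumerate}
\item[(a)] Every $R$ with $\KL(R)<\infty$ satisfies $\sqrt d\,\cV[R(X),Y]\le(\tau_c+\varepsilon/2)\KL(R)+C$.
\item[(b)] If $\tau\ge\tau_c+\varepsilon$, then every $R$ with $\cL(R)\le0$ has $\KL(R)\le C/\tau$.
\item[(c)] If $\tau\le\tau_c-\varepsilon$, then $\inf\cL\le-c\sqrt d$, and every $R$ with $\cL(R)\le\frac12\inf\cL$ has $\KL(R)\ge cd$.
\end{enumerate}
\end{theorem}

By (a), an exactly Gaussian representation has $\cL(R)\ge-C/\sqrt d$. Below the threshold, the Gaussian target of DDR therefore misses the infimum by at least a multiple of $\sqrt d$. Above the threshold the penalty does its job, but at the following price.

\begin{theorem}\label{blind}
Suppose (A1) and (A2) hold and $\liminf\tau>\tau_c$. For each $d$, let $R$ be a stationary representation with $\cL(R)\le0$, for example a minimizer. Then every $k$-neighbor rule satisfies
\[
\sup_{A,B}\big|\Pb(Y\in A,\widehat Y\in B)-\Pb(Y\in A)\Pb(\widehat Y\in B)\big|\to0 ,
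\]
where the supremum is over Borel sets.
\end{theorem}

For a categorical response, the accuracy is then asymptotically at most the largest class probability. Every fixed $\lambda>0$ falls under this theorem.

\section{Classification}
\label{class}

We now turn to the most favorable classification problem, in which the minimizers can be described in detail.
\begin{enumerate}
\item[(A3)] $Y=e_J$ is the one-hot code of a label $J\in\{1,\dots,K\}$ that is a function of $X$. Here $K\ge2$ and $\pi_j=\Pb(J=j)>0$.
\end{enumerate}
Let $\mu_j$ be the law of $Z$ given $J=j$. Since $X$ is atomless, any laws $\mu_1,\dots,\mu_K$ arise from some $R$. We have $b(y,y')=\sqrt2\langle y-\pi,y'-\pi\rangle$, and hence
\begin{equation}\label{classobj}
\cL(R)=\sum_{j,l}a_{jl}D(\mu_j,\mu_l)+\lambda\,\KL\Big(\sum_j\pi_j\mu_j\Big\Vert\gamma_d\Big),\qquad
a_{jl}=\sqrt2\,\pi_j\pi_l\langle e_j-\pi,e_l-\pi\rangle .
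\end{equation}
Always $a_{jj}>0$. For $j\ne l$, the sign of $a_{jl}$ is that of $\|\pi\|^2-\pi_j-\pi_l$. So the objective rewards \emph{shrinking} the distance between two classes that are rare enough.

\subsection{The shape of the minimizers}

For $m_1,\dots,m_K\in\real^d$ and $s_1,\dots,s_K>0$, put $t_{jl}=(\|m_j-m_l\|^2+s_j^2+s_l^2)^{1/2}$ and
\[
F_\tau(m,s)=\sum_{j,l}a_{jl}t_{jl}+\frac\tau2\sum_j\pi_j\big(\|m_j\|^2+s_j^2-1-\log s_j^2\big).
\]
Given $R$, define its parameters $(m,s)$ by letting $\sqrt d\,m_j$ be the mean of $\mu_j$ and $ds_j^2$ the trace of its covariance. Put $\nu_j=N(\sqrt d\,m_j,s_j^2I_d)$.

\begin{theorem}\label{shape}
Suppose (A1) and (A3) hold. For every $d\ge1$ and $\lambda>0$, the objective $\cL$ has a minimizer. Every minimizer is sufficient, in that $J$ is almost surely a function of $R(X)$. Every minimizer also satisfies
\[
s_j\le C\tau,\qquad \KL(\mu_j\Vert\nu_j)\le C\qquad(1\le j\le K),
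\]
and, for all parameters $(m',s')$,
\begin{equation}\label{nearmin}
F_\tau(m,s)\le F_\tau(m',s')+C\big(\tau+\max_js_j'\big)/d .
\end{equation}
The constant $C$ depends only on $\pi$.
\end{theorem}

\subsection{Equally likely classes}

\begin{theorem}\label{balanced}
Suppose (A1)--(A3) hold with $\pi_j=1/K$, and let $R$ be any minimizer for each $d$. Then $\tau_c=2/K$, and the following hold.
\begin{enumerate}
\item[(a)] Suppose $\tau/\tau_c\to u\in(0,1)$, and let $\sigma\in(0,1)$ solve $u\sigma^2+(K-1)\sigma=Ku$. Then
\[
s_j\to\sigma,\qquad \Big\|\sum_jm_j\Big\|\to0,\qquad \|m_j-m_l\|^2\to2(u^{-2}-\sigma^2)\quad(j\ne l).
\]
\item[(b)] The accuracy of the $k$-nearest neighbor vote tends to $1$ if $\limsup\tau<2/K$, and to $1/K$ if $\liminf\tau>2/K$.
\end{enumerate}
\end{theorem}

Below the threshold the classes thus form clusters around the vertices of a regular simplex. Part (b) shows that the constant $\tau_c$ in Theorem~\ref{blind} cannot be lowered in general.

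\subsection{Rare classes}

Theorem~\ref{balanced} suggests that good prediction can be recovered by giving up Gaussianity and taking $\lambda$ small. A moderate imbalance defeats this remedy.

\begin{theorem}\label{rare}
Suppose (A1)--(A3) hold, and let $R$ be any minimizer for each $d$.
\begin{enumerate}
\item[(a)] Suppose $\pi_1=\pi_2$ and $\pi_1+\pi_2<\|\pi\|^2$. Let $\lambda=\lambda_d>0$ be an arbitrary sequence. Then the quadratic Wasserstein distance $W_2(\mu_1,\mu_2)$ is $O(d^{-1/2})$ times the radius $\sqrt d\,s_1$ of class~$1$. Moreover, conditionally on $J\in\{1,2\}$:
\begin{enumerate}
\item[(i)] every $k$-neighbor rule run on the reference points of classes $1$ and $2$ alone errs with probability at least $1/2-o(1)$;
\item[(ii)] the $k$-nearest neighbor vote run on all reference points errs with probability at least $2^{-k}-o(1)$.
\end{enumerate}
\item[(b)] Suppose $\pi_j+\pi_l>\|\pi\|^2$ for all $j\ne l$. There is $\tau_0>0$, depending only on $\pi$, such that the accuracy of the $k$-nearest neighbor vote tends to $1$ whenever $\tau\le\tau_0$.
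\end{enumerate}
\end{theorem}

For $\pi=(a,a,1-2a)$ we have $\|\pi\|^2=6a^2-4a+1$. Part (a) applies when $a<(3-\sqrt3)/6\approx0.211$, and part (b) applies when $(3-\sqrt3)/6<a<1/2$. Taking $a=0.2$ and $k=1$ gives the example in the introduction.

The collapse comes from the way distance covariance weights the classes. The proof of (b) uses only that $(a_{jl})$ is symmetric with $a_{jj}>0>a_{jl}$ for $j\neq l$. If $\cV$ is replaced by the Gini covariance $D(\mu,\mu)-\sum_j\pi_jD(\mu_j,\mu_j)$ of \citet{dang}, then $a_{jl}=\pi_j\delta_{jl}-\pi_j\pi_l$. The conclusion of (b) then holds for every $\pi$.

\section{Conclusion and future work}
\label{conclusion}

In the regime (A2), and with $\lambda\sqrt d$ bounded away from $\tau_c$, a DDR minimizer cannot both have divergence $o(d)$ and give informative nearest neighbors. For some noiseless classification problems, no penalty gives vanishing nearest neighbor error. The minimizers in these problems have zero excess risk and are exactly sufficient. Faster rates for the excess risk therefore cannot yield such prediction guarantees.

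These results do not contradict the experiments of \citet{huang}. Most of their ten-class benchmarks use $\lambda=1$ and $16\le d\le64$, where $2/(K\sqrt d)$ lies between $0.025$ and $0.05$. However, they train finite networks on a mini-batch surrogate of the penalty, with $d$ much smaller than (A2) requires. Our theorems concern the population objective.

Several questions remain. We say nothing about the window $\tau=\tau_c+o(1)$, where a compromise between the two aims may exist. We expect the lower bounds to extend to $\log n=o(d)$, but have not proved this. Finally, Theorem~\ref{rare}(a) requires the two rare classes to be equally likely. For other class probabilities, \eqref{nearmin} reduces the limiting geometry to the minimization of $F_\tau$, which we have not solved.

\section{Appendix}

Below, $c$ and $C$ denote positive constants that may change from line to line. They never depend on $d$, $n$, $\lambda$ or $R$. We use three standard facts.
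\begin{enumerate}
\item[(F1)] If $\nu^*=N(x,s^2I_d)$, then $W_2^2(\nu,\nu^*)\le2s^2\KL(\nu\Vert\nu^*)$ for all $\nu$ \citep{talagrand}.
\item[(F2)] If $f$ is $\beta$-Lipschitz and $G\sim\gamma_d$, then $\Var f(G)\le\beta^2$ and $\E e^{f(G)}\le e^{\E f(G)+\beta^2/2}$ \citep{blm}.
\item[(F3)] If $S$ takes at most $M$ values and $\mu_S$ is the law of $Z$ given $S$, then
\[
\KL(R)\le\E\,\KL(\mu_S\Vert\gamma_d)\le\KL(R)+\log M .
\]
Indeed, the middle term exceeds $\KL(R)$ by the mutual information of $Z$ and $S$.
\end{enumerate}
In the setting of (F3), couple $Z$ optimally with $\gamma_d$ given each value of $S$. By (F1) this gives, on an enlarged probability space,
\begin{equation}\label{couple}
G\sim\gamma_d\ \text{ independent of }S,\qquad \E\|Z-G\|^2\le2\{\KL(R)+\log M\}.
\end{equation}

\subsection{Proof of Lemma \ref{energy}}

\begin{proof}
Let $(U,G)$ and $(U',G')$ be independent optimal couplings of $\nu$ and $\gamma_d$, and write $W=W_2(\nu,\gamma_d)$. Put $x=\|G-G'\|$, $y=\|U-U'\|$ and $\delta=\|U-G\|^2+\|U'-G'\|^2$. Then $\cE(\nu,\gamma_d)=\E\,\Xi$, where
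\[
\Xi=\|U-G'\|+\|U'-G\|-x-y .
\]
We start from the classical quadrilateral inequality
\[
\|U-G'\|^2+\|U'-G\|^2=\delta+2\langle U-U',G-G'\rangle\le\delta+2xy .
\]
Applying $t\le x/2+t^2/(2x)$ to each of the first two terms of $\Xi$ gives $\Xi\le\delta/(2x)$. The triangle inequality also gives $\Xi\le2\|U-G\|$.

Let $\epsilon=d^{-1/4}$. By the Chernoff bound for $\chi^2_d$, the event $x<(1-\epsilon)\sqrt{2d}$ has probability at most $e^{-\epsilon^2d}$. Use the second bound and Cauchy--Schwarz on this event, and the first bound off it:
\[
\cE(\nu,\gamma_d)\le\frac{W^2}{(1-\epsilon)\sqrt{2d}}+2We^{-\sqrt d/2}.
\]
By (F1) and $2W\le1+W^2$, we may take $c_d=(1-\epsilon)^{-1}\sqrt{2/d}+2e^{-\sqrt d/2}$.
\end{proof}

\subsection{Proof of Theorem \ref{threshold}}

We first replace $X$ by a variable with finitely many values. We then bound the distance covariance from above and from below.

\medskip\noindent\textbf{A. Discretization.}
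There is a finite measure $\rho$ on half-spaces $H\subset\real^q$ such that
\[
\int\{1_H(y)-1_H(y')\}^2\rho(dH)=2\|y-y'\|
\]
on a ball containing the range of $Y$. To construct it, take a uniform normal direction and a uniform offset across the ball, and rescale. Then $b(y,y')$ is the inner product in $L^2(\rho)$ of $1_H(y)-\Pb(Y\in H)$ and $1_H(y')-\Pb(Y\in H)$. Put $h_H=\Pb(Y\in H\mid X)-\Pb(Y\in H)$. By \eqref{dcov}, \eqref{hilbert} and \eqref{kappa},
\begin{equation}\label{slices}
\cV[Z,Y]=\int\|\E[h_H\varphi(Z)]\|^2\rho(dH),\qquad
\int\{\E[h_H\,g(X)]\}^2\rho(dH)\le\kappa\,\E g(X)^2
\end{equation}
for every square-integrable $g$.

For $S$ taking at most $M$ values, let $\Theta_S=\int\varphi\,d(\mu_S-\gamma_d)$. Lemma~\ref{energy} and (F3) give
\begin{equation}\label{theta}
\E\|\Theta_S\|^2\le c_d\{\KL(R)+1+\log M\}.
\end{equation}

Let $Q$ be a function of $X$ with $M$ values. Put
\[
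f_H=h_H-\E[h_H\mid Q],\qquad \eta_Q=\int\E|f_H|\,\rho(dH),\qquad
\cV_Q=\int\|\E[h_H\Theta_Q]\|^2\rho(dH).
\]
Let $\kappa_Q$ be the supremum in \eqref{kappa} over functions of $Q$. Along increasing finite partitions that generate the Borel sets, martingale convergence and dominated convergence give $\eta_Q\to0$ and $\kappa_Q\to\kappa$. Neither number depends on $d$ or $R$.

We have $\E[h_H\varphi(Z)]=\E[h_H\Theta_Q]+\E[f_H\varphi(Z)]$. Since $|f_H|\le1$, there is a variable $S\in\{-1,0,1\}$ with $\E[S\mid X]=f_H$ and $\E S^2=\E|f_H|$. As $\E S=0$, we get $\E[f_H\varphi(Z)]=\E[S\Theta_S]$. Cauchy--Schwarz, \eqref{theta} and Minkowski's inequality now give
\begin{equation}\label{disc}
\big|\cV[Z,Y]^{1/2}-\cV_Q^{1/2}\big|\le\big[\eta_Q\,c_d\{\KL(R)+3\}\big]^{1/2}.
\end{equation}

\medskip\noindent\textbf{B. Parts (a) and (b).}
Apply the inequality in \eqref{slices} to each coordinate of $\Theta_Q$ and sum. This gives $\cV_Q\le\kappa\,\E\|\Theta_Q\|^2$. By \eqref{theta} and \eqref{disc},
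\[
\cV[Z,Y]\le(\sqrt\kappa+\sqrt{\eta_Q})^2\,c_d\,\{\KL(R)+3+\log M\}.
\]
Choose $Q$ with $\sqrt2(\sqrt\kappa+\sqrt{\eta_Q})^2<\tau_c+\varepsilon/2$. Since $\sqrt d\,c_d\to\sqrt2$, part (a) follows. If $\cL(R)\le0$, then (a) gives $(\tau-\tau_c-\varepsilon/2)\KL(R)\le C$. This proves (b).

\medskip\noindent\textbf{C. Part (c).}
Choose $Q$ with $\kappa_Q>\eta_Q$ and $\sqrt2(\sqrt{\kappa_Q}-\sqrt{\eta_Q})^2>\tau_c-\varepsilon$, and let $g(Q)$ attain $\kappa_Q$. Since $X$ is atomless, there is a function $G(X)\sim\gamma_d$ that is independent of $Q$. For fixed $\delta>0$, set
\[
R(X)=G(X)+\delta\sqrt d\,g(Q)\,e_1 .
\]
By (F3), $\KL(R)\le\delta^2d/2$. By \eqref{hilbert}, $\cV_Q=-\E[b(Y,Y')D(\mu_Q,\mu_{Q'})]$. As $d\to\infty$,
\[
\frac{D(\mu_Q,\mu_{Q'})}{\sqrt d}\to\big[2+\delta^2\{g(Q)-g(Q')\}^2\big]^{1/2}
=\sqrt2+\frac{\delta^2\{g(Q)-g(Q')\}^2}{2\sqrt2}+O(\delta^4).
\]
Terms that depend on only one of the two copies vanish against $b$. Hence $\cV_Q/\sqrt d\to\delta^2\kappa_Q/\sqrt2+O(\delta^4)$. By \eqref{disc}, uniformly in $\tau\le\tau_c-\varepsilon$,
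\[
\limsup_{d\to\infty}\frac{\cL(R)}{\sqrt d}\le\frac{\delta^2}2\Big\{\tau_c-\varepsilon-\sqrt2(\sqrt{\kappa_Q}-\sqrt{\eta_Q})^2+O(\delta^2)\Big\}.
\]
This is negative for small $\delta$, so $\inf\cL\le-c\sqrt d$ for large $d$. Any $R$ with $\cL(R)\le\frac12\inf\cL$ then has $\cV[R(X),Y]\ge c\sqrt d/2$. Part (a) gives the lower bound on $\KL(R)$. \hfill$\Box$

\subsection{Proof of Theorem \ref{blind}}

The test point can be moved a bounded distance so as to forget whether $Y\in A$. The next lemma shows that such a move does not change its neighbor list. The soft-maximum calculation is a standard device in Gaussian comparison; see \citet{chatterjee}.

\begin{lemma}\label{ranking}
Suppose (A2) holds. Let $w_1,\dots,w_N$ be random vectors in $\real^d$, where $N\le n$ may be random and $\Pb(N>k)\to1$. Assume that
\begin{enumerate}
\item[(R1)] $\max_{i,i'}|\langle w_i,w_{i'}\rangle/d-\delta_{ii'}|\to0$ in probability;
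\item[(R2)] $\sup_{\|e\|=1}\Pb(\max_i|\langle e,w_i\rangle|>C\sqrt{\log n})\to0$ for some $C$.
\end{enumerate}
Let $(G,\Delta)$ be independent of these vectors, with $G\sim\gamma_d$ and $\E\|\Delta\|^2=O(1)$. Then, with probability tending to one, $G$ and $G+\Delta$ have the same neighbor list among the $w_i$.
\end{lemma}

\begin{proof}
Condition on vectors $w_i$ for which $N>k$ and the maximum in (R1) is at most $1/(4k)$. Fix $1\le h\le k$ and put $\eta=d^{1/4}$. For each set $I$ of $h$ indices, let $w_I=\sum_{i\in I}w_i$. Expanding the squares gives $\|w_I\|^2\le2kd$, and $\|w_I-w_{I'}\|^2\ge d$ for $I\ne I'$.

Define probabilities $p_I(G)\propto\exp(-\eta^{-1}\sum_{i\in I}\|G-w_i\|^2)$. Gaussian integration by parts gives
\[
\E\sum_Ip_I\langle G,w_I\rangle=\frac1\eta\,\E\sum_{I,I'}p_Ip_{I'}\|w_I-w_{I'}\|^2\ge\frac d\eta\,\E\big(1-\max_Ip_I\big).
\]
There are at most $n^k$ sets $I$, so the left side is at most $\E\max_I\langle G,w_I\rangle\le2k\sqrt{d\log n}$.

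Suppose the $h$th and $(h+1)$th smallest values of $\|G-w_i\|^2$ differ by at most $\eta$. Then the two largest $p_I$ have ratio at most $\exp(1)$, so $\max_Ip_I\le3/4$. This event therefore has probability at most $8k\eta\sqrt{(\log n)/d}$, which tends to zero. Hence, with probability tending to one, all $k$ of these gaps exceed $\eta$.

Replacing $G$ by $G+\Delta$ changes each difference of two squared distances by at most $4\max_i|\langle\Delta,w_i\rangle|$. By (R2) and independence, this is $O_P(\sqrt{\log n})=o_P(\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{blind}]
Theorem~\ref{threshold}(b) gives $\KL(R)\le C$. This alone does not control all $n$ reference points. We use stationarity to show that $r=d\mu/d\gamma_d$ has a Lipschitz logarithm.

Let $\theta(x)=x/\|x\|$ and $V(z,y)=\E[b(y,Y')\theta(z-Z')]$. Let $b_0$ bound $|b|$. For fixed $y$, choose $S\in\{-1,1\}$ with $\E[S\mid X',Y']=b(y,Y')/b_0$, so that $\E S=0$. Couple $Z'$ with $G$ as in \eqref{couple}. Then $\E[S\theta(z-G)]=0$. We also have $\|\theta(x)-\theta(x')\|\le2\|x-x'\|/\|x'\|$ and $\E\|z-G\|^{-2}\le1/(d-2)$. Therefore
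\begin{equation}\label{field}
\|V(z,y)\|\le b_0\,\E\|\theta(z-Z')-\theta(z-G)\|\le2b_0\,\E\frac{\|Z'-G\|}{\|z-G\|}\le\frac C{\sqrt d}.
\end{equation}

For small $t$, the change of variables formula gives
\[
\KL(R+t\,v\circ R)-\KL(R)=\E\big[\tfrac12\|Z+tv(Z)\|^2-\tfrac12\|Z\|^2-\log\det\{I_d+t\nabla v(Z)\}\big].
\]
Since $Z\ne Z'$ almost surely, we may also differentiate \eqref{dcov} under the expectation. Stationarity thus reads
\[
\lambda\,\E[\operatorname{div}v(Z)-\langle Z,v(Z)\rangle]=2\,\E\langle V(Z,Y),v(Z)\rangle .
\]
This says that $\nabla r(z)=-(2/\lambda)\,r(z)\,\E[V(z,Y)\mid Z=z]$ in the sense of distributions. By \eqref{field}, $r\in W^{1,1}_{\rm loc}$ and $\|\nabla r\|\le\beta r$, where $\beta=C/\tau=O(1)$. So $\log(r+\epsilon)$ is $\beta$-Lipschitz for each $\epsilon>0$, and hence so is $\log r$.

Jensen's inequality gives $\int\log r\,d\gamma_d\le0$, so $\int r^2d\gamma_d\le e^{2\beta^2}$ by (F2). By Cauchy--Schwarz, $\mu(E)\le C\gamma_d(E)^{1/2}$ for every event $E$, and likewise for $\mu\otimes\mu$ and $\gamma_d\otimes\gamma_d$. Under the Gaussian law, a deviation of fixed size in (R1) has probability at most $Ce^{-cd}$ for each pair of indices. The event $|\langle e,w\rangle|>3\sqrt{\log n}$ has Gaussian probability at most $2n^{-9/2}$. Union bounds now give (R1) and (R2) for $w_i=Z_i$.

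Take any sequence of sets $A$. Apply \eqref{couple} to the test pair with $S=1_A(Y)$, independently of the reference sample. By Lemma~\ref{ranking}, $Z$ and $G$ have the same neighbor list with probability tending to one. The prediction computed from the list of $G$ is independent of $S$. The theorem follows.
\end{proof}

\subsection{Proof of Theorem \ref{shape}}

We first prove existence and sufficiency. We then show that optimality forces distances to concentrate, and finally compare a minimizer with Gaussian mixtures. Constants depend only on $\pi$.

\medskip\noindent\textbf{A. Existence and sufficiency.}
By (F1), the first term of \eqref{classobj} is at most $C\{\sqrt d+\KL(R)^{1/2}\}$ in absolute value. A minimizing sequence therefore has bounded divergence, and its laws $\mu_j\le\mu/\pi_j$ have bounded second moments. Pass to a subsequence along which they converge weakly. Each $D(\mu_j,\mu_l)$ converges by uniform integrability, and $\KL$ is lower semicontinuous. So the limit is a minimizer.

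By \eqref{dcov} and \eqref{hilbert}, $\cV[Z,Y]=\sqrt2\sum_j\|\int\varphi\,d(\pi_j\mu_j-\pi_j\mu)\|^2$. Suppose $\mu_j$ and $\mu_l$ are not mutually singular for some $j\ne l$. Both have densities, so there is a signed measure $\omega\ne0$ of total mass zero with $|\omega|\le\min(\pi_j\mu_j,\pi_l\mu_l)$. Add $\pm\omega$ to $\pi_j\mu_j$ and $\mp\omega$ to $\pi_l\mu_l$. This leaves $\mu$ unchanged. Averaged over the two signs, it raises $\cV$ by $2\sqrt2\|\int\varphi\,d\omega\|^2>0$. Hence the class laws of a minimizer are mutually singular, and $Z$ determines $J$.

\medskip\noindent\textbf{B. Concentration of distances.}

\begin{lemma}\label{conc}
Let $R$ be a minimizer and $U\sim\mu_j$. Let $U'$ be a constant vector, or be independent of $U$ with law $\mu_l$ for some $l$. Put $T=(\E\|U-U'\|^2)^{1/2}$. Then
\[
0\le T-\E\|U-U'\|\le C\lambda,\qquad
\Pb\big(\big|\|U-U'\|^{1/2}-T^{1/2}\big|>x\sqrt\lambda\big)\le Ce^{-cx^2}\quad(x>0).
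\]
\end{lemma}

\begin{proof}
For a set $A$ with $\mu_j(A)>0$, let $\mu_j^A=\mu_j(\cdot\mid A)$. Replace $\mu_j$ by $\mu_{j,t}=\mu_j+t(\mu_j^A-\mu_j)$, which is a probability measure for $-\mu_j(A)\le t\le1$. Let $\bar\mu_t$ be the resulting mixture, and let $r=d\mu/d\gamma_d$. Then
\[
\KL(\bar\mu_t\Vert\gamma_d)=\KL(\bar\mu_t\Vert\mu)+\int\log r\,d\bar\mu_t .
\]
The integral is finite and affine in $t$. By joint convexity, $\KL(\bar\mu_t\Vert\mu)\le\pi_j\KL(\mu_{j,t}\Vert\mu_j)$. Minimality and \eqref{classobj} thus give, for some real $\Lambda$,
\[
0\le\Lambda t-a_{jj}\,\cE(\mu_j^A,\mu_j)\,t^2+\lambda\pi_j\KL(\mu_{j,t}\Vert\mu_j).
\]
The last term is $O(t^2)$ as $t\to0$, so $\Lambda=0$. Taking $t=1$ yields
\begin{equation}\label{self}
\cE(\mu_j^A,\mu_j)\le C\lambda\log\{1/\mu_j(A)\}.
\end{equation}

We turn this into concentration by the argument of \citet{marton}, with energy distance in place of a transport cost. Fix $z$ and $0\le\alpha<\beta$. Suppose the sets $A=\{w:\|w-z\|\le\alpha^2\}$ and $B=\{w:\|w-z\|\ge\beta^2\}$ have positive mass. The function
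\[
f(w)=(\|w-z\|^2+\beta^4)^{1/2}-\|w-z\|
\]
is the difference of the distances from $(w,0)$ to $(z,\beta^2)$ and to $(z,0)$ in $\real^{d+1}$. It decreases in $\|w-z\|$, with slope at most $-1/4$ on $[0,\beta^2]$. By \eqref{hilbert} in $\real^{d+1}$ and Cauchy--Schwarz,
\[
\frac{\beta(\beta-\alpha)}4\le\int f\,d(\mu_j^A-\mu_j^B)\le\{2\beta^2\,\cE(\mu_j^A,\mu_j^B)\}^{1/2}.
\]
Since $\cE^{1/2}$ is a metric, \eqref{self} gives $\mu_j(A)\mu_j(B)\le\exp\{-c(\beta-\alpha)^2/\lambda\}$. Now take $\alpha$ or $\beta$ to be a median of $\|U-z\|^{1/2}$. It follows that this variable, once centered, has sub-Gaussian norm at most $C\sqrt\lambda$, uniformly in $z$ and $j$.

Let $\xi=\|U-U'\|^{1/2}$ and $\bar\xi=\E\xi$. We have
\[
\xi-\bar\xi=(\xi-\E[\xi\mid U'])+\int\big(\|w-U'\|^{1/2}-\E\|w-U'\|^{1/2}\big)\mu_j(dw).
\]
Each term has sub-Gaussian norm at most $C\sqrt\lambda$, the first by conditioning on $U'$ and the second by convexity of the norm. Expanding $\xi^4$ about $\bar\xi$ gives
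\[
T^2=\E\xi^4\le\bar\xi^4+C(\lambda\bar\xi^2+\lambda^{3/2}\bar\xi+\lambda^2)\le(\bar\xi^2+C\lambda)^2 .
\]
Hence $\bar\xi^2\le\E\xi^2\le T\le\bar\xi^2+C\lambda$, and both claims follow.
\end{proof}

\medskip\noindent\textbf{C. Comparison with Gaussian mixtures.}
Take $U,U'$ independent with law $\mu_j$ and covariance $\Sigma$, so that $T=\sqrt{2d}\,s_j$. After centering $U$ and $U'$, the three terms of $\|U\|^2+\|U'\|^2-2\langle U,U'\rangle$ are uncorrelated. Therefore
\[
T^4/d=4ds_j^4\le4\operatorname{tr}(\Sigma^2)\le\Var\|U-U'\|^2\le C(T^3\lambda+\lambda^4),
\]
where the last step uses Lemma~\ref{conc}. Thus $T\le C\lambda d$, that is, $s_j\le C\tau$.

The function $\log(d\nu_j/d\gamma_d)(w)$ is affine in $(w,\|w\|^2)$, so it has the same mean under $\mu_j$ and $\nu_j$. Hence
\[
\KL(\mu_j\Vert\gamma_d)=\KL(\mu_j\Vert\nu_j)+\tfrac d2\big(\|m_j\|^2+s_j^2-1-\log s_j^2\big).
\]
Lemma~\ref{conc} gives $|D(\mu_j,\mu_l)-\sqrt d\,t_{jl}|\le C\lambda$. Together with (F3), these facts give
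\begin{equation}\label{lower}
\cL(R)\ge\sqrt d\,F_\tau(m,s)+\lambda\sum_j\pi_j\KL(\mu_j\Vert\nu_j)-C\lambda .
\end{equation}

Now consider the competitor with class laws $N(\sqrt d\,m_j',s_j'^2I_d)$. For independent $U,U'$ from classes $j$ and $l$, the difference $U-U'$ is Gaussian with covariance $v^2I_d$, where $v^2=s_j'^2+s_l'^2$. Its root mean square $T$ is at least $v\sqrt d$. By (F2), $0\le T-\E\|U-U'\|\le v^2/T\le v/\sqrt d$. Minimality and (F3) give
\begin{equation}\label{upper}
\cL(R)\le\sqrt d\,F_\tau(m',s')+C\max_js_j'/\sqrt d .
\end{equation}
Inequalities \eqref{lower} and \eqref{upper} imply \eqref{nearmin}. With $(m',s')=(m,s)$ and $s_j/\sqrt d\le C\lambda$, they also imply $\KL(\mu_j\Vert\nu_j)\le C$. \hfill$\Box$

\subsection{Proof of Theorem \ref{balanced}}

\begin{lemma}\label{separate}
Suppose (A1)--(A3) hold and $R$ is a minimizer for each $d$.
\begin{enumerate}
\item[(a)] If $\tau$ is bounded and $\liminf(t_{jl}^{1/2}-t_{jj}^{1/2})>0$ for all $j\ne l$, then the accuracy of the $k$-nearest neighbor vote tends to $1$.
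\item[(b)] If $a_{jl}<0$ for all $j\ne l$, there is $\tau_0>0$, depending only on $\pi$, such that the hypothesis of (a) holds whenever $\tau\le\tau_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let the test point have class $j$ and a reference point have class $l$. By Lemma~\ref{conc}, the square root of their distance is within $\epsilon d^{1/4}$ of $d^{1/4}t_{jl}^{1/2}$, except with probability $Ce^{-c\epsilon^2d/\tau}$. Take $\epsilon$ small and use a union bound over the $n$ reference points. With probability tending to one, all points of class $j$ are closer to the test point than all other points, and there are at least $k$ of them.

(b) Let $d>K$ and $j\ne l$. Add to $m_j$ a unit vector orthogonal to $m_1,\dots,m_K$. This raises $t_{jl'}^2$ by $1$ for every $l'\ne j$, so it changes $F_\tau$ by at most $-2|a_{jl}|(1-t_{jl})+\tau/2$. By \eqref{nearmin}, $t_{jl}\ge1-C\tau$. On the other hand $t_{jj}=\sqrt2\,s_j\le C\tau$.
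\end{proof}

\begin{proof}[Proof of Theorem \ref{balanced}]
The quantity maximized in \eqref{kappa} equals $\sqrt2K^{-2}\sum_j\{\E[g(X)\mid J=j]\}^2$. Its maximum is $\sqrt2/K$, so $\tau_c=2/K$.

(a) Here $a_{jl}=\sqrt2K^{-2}(\delta_{jl}-1/K)$. Put $u_d=K\tau/2$. We eliminate $\sum_j\|m_j\|^2$ from $F_\tau$ using
\[
\sum_{j\ne l}t_{jl}^2=2K\sum_j\|m_j\|^2-2\Big\|\sum_jm_j\Big\|^2+2(K-1)\sum_js_j^2 .
\]
The result is
\begin{align*}
K^3F_\tau(m,s)={}&\sum_{j\ne l}\Big(\frac{u_d}2t_{jl}^2-\sqrt2\,t_{jl}\Big)+u_d\Big\|\sum_jm_j\Big\|^2\\
&+\sum_j\big\{u_ds_j^2+2(K-1)s_j-2Ku_d\log s_j\big\}-K^2u_d .
\end{align*}
Each nonconstant summand is strongly convex in its own variable. When $u_d=u$, their minima are at $t_{jl}=\sqrt2/u$, at $\sum_jm_j=0$ and at $s_j=\sigma$. Since $\sigma<1<1/u$, a centered regular simplex with squared edge length $2(u^{-2}-\sigma^2)$ attains all these minima at once. Use it as the competitor in \eqref{nearmin}. Every summand must then approach its minimum, which proves (a).

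(b) If $\liminf\tau>2/K$, Theorem~\ref{blind} shows that the accuracy tends to $1/K$. If $\limsup\tau<2/K$, it suffices to consider subsequences with $u_d\to u\in[0,1)$. For $u>0$, part (a) gives $t_{jl}\to\sqrt2/u$ for $j\ne l$ and $t_{jj}\to\sqrt2\sigma$, so Lemma~\ref{separate}(a) applies. For $u=0$, use Lemma~\ref{separate}(b).
\end{proof}

\subsection{Proof of Theorem \ref{rare}}

Part (b) is Lemma~\ref{separate}. For part (a), we show that classes $1$ and $2$ lie close to a common Gaussian and apply Lemma~\ref{ranking}. By passing to subsequences, we may treat $\tau>2\tau_c$ and $\tau\le2\tau_c$ separately.

\medskip\noindent\textbf{A. The case $\tau>2\tau_c$.}
Theorem~\ref{threshold}(b) and \eqref{couple} with $S=J$ give $W_2(\mu_j,\gamma_d)=O(1)$ for all $j$. Hence $s_1\to1$ and $W_2(\mu_1,\mu_2)=O(s_1)$. The proof of Theorem~\ref{blind} gives (R1) and (R2) for all the $Z_i$, and so for those in classes $1$ and $2$. By Lemma~\ref{ranking}, the neighbor list of $Z$ among these points agrees, with probability tending to one, with that of a Gaussian vector independent of $J$ and of the reference sample.

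\medskip\noindent\textbf{B. The case $\tau\le2\tau_c$.}
We first bound $s_j$ from below. Doubling $s_j$ changes $F_\tau$ by at most $Cs_j+\frac32\tau s_j^2-\tau\pi_j\log2$. Since $s_j\le C\tau\le C$, inequality \eqref{nearmin} gives $\tau\pi_j\log2\le Cs_j+C\tau/d$. So for large $d$,
\begin{equation}\label{scale}
c\tau\le s_j\le C\tau .
\end{equation}

Next consider two competitors. In the first, both rare classes receive the parameters $(m_1,s_1)$. In the second, both receive $(m_2,s_2)$. Since $\pi_1=\pi_2$, we have $a_{11}=a_{22}$ and $a_{1l}=a_{2l}$ for $l\ge3$. Therefore $F_\tau(m,s)$ exceeds the average value of the two competitors by exactly $a_{12}(2t_{12}-t_{11}-t_{22})$. By hypothesis $a_{12}>0$, so \eqref{nearmin} gives $2t_{12}\le t_{11}+t_{22}+C\tau/d$. Since $t_{11}+t_{22}\le C\tau$,
\begin{equation}\label{merge}
4\|m_1-m_2\|^2+2(s_1-s_2)^2=4t_{12}^2-(t_{11}+t_{22})^2\le C\tau^2/d .
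\end{equation}
Now $W_2^2(\nu_1,\nu_2)=d\{\|m_1-m_2\|^2+(s_1-s_2)^2\}$. Also $W_2(\mu_j,\nu_j)\le Cs_j$, by Theorem~\ref{shape} and (F1). With \eqref{scale} and \eqref{merge} we obtain
\begin{equation}\label{common}
W_2(\mu_j,\nu_1)\le Cs_1,\qquad j=1,2 .
\end{equation}
This proves the claim about $W_2(\mu_1,\mu_2)$.

For the reference points in classes $1$ and $2$, put $w_i=(Z_i-\sqrt d\,m_1)/s_1$. We check (R1) and (R2) conditionally on the labels. By \eqref{scale} and \eqref{merge}, the root mean squares of $\|Z_i-\sqrt d\,m_1\|$ and $\|Z_i-Z_{i'}\|$, $i\neq i'$, are $(1+o(1))\sqrt d\,s_1$ and $(1+o(1))\sqrt{2d}\,s_1$. Both are at least $c\lambda d$. Apply Lemma~\ref{conc} with $x=C\sqrt{\log n}$ and a union bound. With probability tending to one, all these distances are within a factor $1+O(\sqrt{(\log n)/d})$ of their root mean squares. Polarization gives (R1).

For (R2), let $U\sim\mu_j$ with $j\in\{1,2\}$, put $\bar U=U-\sqrt d\,m_j$, and let $e$ be a unit vector. Then
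\[
4\lambda d\,\langle e,\bar U\rangle=\|\bar U+\lambda d\,e\|^2-\|\bar U-\lambda d\,e\|^2 .
\]
Both squared norms have the same mean $T^2$, and $\lambda d\le T\le C\lambda d$. By Lemma~\ref{conc}, each is within $CT^{3/2}\sqrt{\lambda\log n}$ of $T^2$, except with probability $Cn^{-2}$. In that case $|\langle e,\bar U\rangle|\le C\tau\sqrt{\log n}$. With \eqref{scale}, \eqref{merge} and a union bound, this gives (R2).

Condition on $J\in\{1,2\}$. By \eqref{common}, we can write $(Z-\sqrt d\,m_1)/s_1=G+\Delta$, where $G\sim\gamma_d$ is independent of $J$ and $\E\|\Delta\|^2\le C$. We do this independently of the reference sample. By Lemma~\ref{ranking}, $G+\Delta$ and $G$ have the same neighbor list among the $w_i$ with probability tending to one.

\medskip\noindent\textbf{C. The error bounds.}
In both cases, given $J\in\{1,2\}$, the neighbor list within classes $1$ and $2$ agrees with probability tending to one with that of a query independent of $J$ and of the reference sample. Since $J$ is then uniform on $\{1,2\}$, claim (i) follows.

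For (ii), consider the $k$ points of these two classes that are closest to $Z$. Condition on the test pair, on the number of reference points in the two classes, and on the $(k+1)$th smallest distance among them. The $k$ closest points, taken in random order, are then i.i.d. They therefore share one label with probability at least $2^{1-k}$. By the asymptotic independence just proved, with probability at least $2^{-k}-o(1)$ they share a label different from $J$. On this event, class $J$ receives no vote among the $k$ nearest points of the full sample. \hfill$\Box$

\end{document}
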